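# Few Neighbors Suffice for Most Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

## Abstract

Scarf's neighbors of the origin decide optimality for a family of integer programs $\min\{cx : Ax\le b\}$ that differ only in $b$. Even with the numbers $m$ of constraints and $n$ of variables fixed, there may be exponentially many neighbors in the bit size $\phi$ of $A$.

For fixed $m$ and $n$, with bounded level sets and lexicographic tie-breaking, this paper shows that $O(\varepsilon^{1-n})$ neighbors decide optimality for all but a fraction $\varepsilon$ of the right-hand sides. The bound is independent of the entries of $A$ and $c$. The fraction may be measured by density, if $A$ is integer, or by volume in a given box whose sides are at least a fixed fraction of the largest slacks. In the second setting the exponent is best possible. For integer data we also compute, in polynomial time, one list of $O(\phi^{n-1})$ moves that leaves at most $2^n$ local optima for every $b$. This exponent is also best possible, and $2^n$ is best possible within a factor of two.

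## 1 Introduction

The simplest way to test a proposed solution of an integer program is to try a list of moves and see whether any gives a better feasible point. Such a test is most useful when the list is short and remains valid as the available resources change. In the worst case these two requirements are incompatible. This paper determines how long the list must be if we allow it to fail on a small fraction of the right-hand sides.

Consider the programs $\min\{cx : Ax\le b,\ x\in\mathbb Z^n\}$, where the $m$ by $n$ matrix $A$ and the objective $c$ are fixed and $b$ varies. We assume bounded level sets and break ties lexicographically. Scarf [1981] introduced a set of moves, the neighbors of the origin, for which local optimality implies global optimality at every $b$. For data in general position none of them can be omitted. He also showed that two variables and three constraints already permit exponentially many neighbors.

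Later work sought compact descriptions of this large set. Lovász [1989] proposed describing it by polynomially many lattices and polyhedra of lower dimension. Shallcross [1992] obtained such a description for three variables and three constraints, using the boundaries of integer hulls of cones. In every fixed dimension, Barvinok and Woods [2003] encode the neighbors by a short rational generating function. Kannan [1990] and Eisenbrand and Shmonin [2008] give polynomial algorithms for related questions with a variable right-hand side. These descriptions are implicit, and do not shorten the list of moves to be tried.

We ask instead how many of the neighbors are needed for a typical $b$. Start with any polytope, and move each constraint at random by up to a fixed fraction of its largest slack. Theorem 4 shows that a list of $O(\varepsilon^{1-n})$ neighbors, chosen before the perturbation, decides the optimality of every feasible point with probability at least $1-\varepsilon$. The constant depends only on $m$ and on that fraction. The matrix is not perturbed, and its entries may be arbitrary real numbers. For integer $A$, Theorem 8 gives a list of the same order that works outside a set of right-hand sides of density at most $\varepsilon$.

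Section 4 treats all right-hand sides together, for integer data and fixed $n$. One list of polynomial size, computable in polynomial time, leaves at most $2^n$ local optima for every $b$. Local search with multiples of these moves reaches one of them in polynomially many steps. Section 5 shows that the exponents of $\varepsilon$ in Theorem 4 and of the bit size in Section 4 cannot be improved. It also shows that lists of polynomial size cannot guarantee fewer than $2^{n-1}$ local optima.

Several of our tools come from earlier work. The study of asymptotically typical right-hand sides goes back to Gomory [1965]; Oertel, Paat and Weismantel [2020] use densities to study sparsity and proximity. Beier and Vöcking [2006] exploit the principle that random perturbation makes narrow feasibility margins unlikely. Subdivision by geometric progressions is used by Hayes and Larman [1983] and by Cook, Hartmann, Kannan and McDiarmid [1992]. Kannan, Lovász and Scarf [1990] show that the bodies $Ax\le b$ have polynomially many approximate shapes. The counts in these last three papers grow with the bit size. The main new step here, Lemma 5, removes that dependence by discarding a set of small measure.

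## 2 Generalities

Throughout, $n\ge2$, $A$ is a real $m$ by $n$ matrix with rows $a^1,\dots,a^m$, and $c$ is a real row vector, not counted among the rows of $A$. We assume that

$$Ax\le0,\quad cx\le0\quad\Longrightarrow\quad x=0. \tag{1}$$

Thus $A$ has rank $n$, and the sets $\{x: Ax\le b,\ cx\le\beta\}$ are bounded. Inequalities between vectors are componentwise. We write $v^+$ for the positive part of $v$, $\|v\|$ for its maximum norm, and $v_J$ for its restriction to a set $J$ of coordinates.

A point is *feasible* if it is integer and satisfies $Ax\le b$. Its *slack* is $b-Ax$. Write $x\prec y$ if $(cx,x_1,\dots,x_n)$ lexicographically precedes $(cy,y_1,\dots,y_n)$. The *optimum* is the least feasible point in this order. An integer vector $h$ is *improving* if $h\prec0$.

**Define:** A *list* is a set $L$ of improving vectors. A feasible point $x$ is a *local optimum* if no $x+h$ with $h\in L$ is feasible. The list is *exact at $b$* if there is no local optimum other than the optimum. This holds vacuously when there is no feasible point.

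**Define:** Following Shallcross [1992], an integer vector $h$ is a *neighbor* if no integer $z$ satisfies $cz<(ch)^+$ and $a^iz<(a^ih)^+$ for all $i$.

**Proposition 1** *For every improving $g$ there is an improving neighbor $h$ with $Ah\le(Ag)^+$.*

Proof: By (1), finitely many improving vectors satisfy this inequality. Choose one, $h$, that minimizes $\sum_i(a^ih)^+$. By (1) again, this sum is positive. If $h$ were not a neighbor, the vector $z$ in the definition would be improving, would satisfy the inequality, and would give a smaller sum. □

The move $h$ is feasible wherever $g$ is. Hence any list can be replaced by a list of neighbors, no longer than the first, without creating a local optimum.

It will be convenient to work in the space of slacks.

**Define:** An *ordered lattice* is a discrete subgroup $\Lambda$ of $\mathbb R^m$, of any rank, whose span is totally ordered by comparing a finite sequence of linear forms lexicographically. A vector $g\in\Lambda$ is *improving* if $g\prec0$. It *applies* at $s\ge0$ if it is improving and $g\le s$. We require that, for each $s$, the vectors that apply at $s$ have only finitely many positive parts $g^+$.

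The main example is $A\mathbb Z^n$, with the order carried over from $\mathbb R^n$. The finiteness requirement then follows from (1). It also holds whenever $\Lambda\subseteq\mathbb Z^m$. Sublattices and positive rescalings of the coordinates give ordered lattices again.

Call $s\ge0$ *stuck* for a list $L\subseteq\Lambda$ if no member of $L$ applies at $s$. Let $X$ be the set of $s\ge0$ at which no vector of $\Lambda$ applies. In the main example, a feasible point is a local optimum when its slack is stuck, and is the optimum when its slack lies in $X$.

For a bounded Borel set $E\subseteq\mathbb R^m$, let $\mu_\Lambda(E)$ be the volume of its image in $\mathbb R^m/\Lambda$. This function is monotone, subadditive, invariant under translation, and at most $\operatorname{vol}E$. It is additive on sets with disjoint images.

**Proposition 2** *Let $E$ be a bounded Borel set.*

*(a) If $\Lambda'$ is a sublattice of $\Lambda$, and $(E-E)\cap\Lambda$ meets at most $N$ cosets of $\Lambda'$, then $\mu_\Lambda(E)\le\mu_{\Lambda'}(E)\le N\mu_\Lambda(E)$.*

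*(b) If $E\subseteq X$, then $\mu_\Lambda(E)=\operatorname{vol}E$.*

Proof: The map $\mathbb R^m/\Lambda'\to\mathbb R^m/\Lambda$ preserves volume locally and is at most $N$ to one on the image of $E$. This gives (a). If $s,s'\ge0$ are distinct and congruent modulo $\Lambda$, we may suppose $s-s'\prec0$. Then $s-s'$ applies at $s$. So no two points of $X$ are congruent, which gives (b). □

We use the flatness theorem in the following form; see Kannan and Lovász [1988].

**Theorem 3** *(Khinchine) For each $r\ge1$ there is a constant $\omega(r)$ with the following property. Let $\Lambda$ be a lattice of rank $r$ with span $V$. Let $K\subseteq V$ be compact and convex, with interior in $V$, and disjoint from $\Lambda$. Then some nonzero linear form on $V$ is integer on $\Lambda$ and varies by at most $\omega(r)$ on $K$.*

Finally, a *cell* of an arrangement of hyperplanes is a nonempty set obtained by prescribing the sign, $+$, $-$ or $0$, of each defining form. For fixed $n$, an arrangement of $M\ge1$ hyperplanes through the origin of an $n$-dimensional space has $O(M^{n-1})$ cells.

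## 3 Most right-hand sides

In this section, constants implied by $O(\cdot)$ depend only on $m$. Recall that $n\le m$.

**Define:** Let $\kappa$ be a positive integer. A box $Q=\prod_i[q_i,q_i+\sigma_i]$, with all $\sigma_i>0$, is a *$\kappa$-box* if $b-Ax\le\kappa\sigma$ whenever $b\in Q$ and $x$ is feasible for $b$.

For example, let $\{x:Ax\le q\}$ be a full-dimensional polytope, and let $w_i>0$ be the largest slack of constraint $i$ on it. Take $\sigma=w/k$ for a positive integer $k$. The slack at the centroid is at least $w/(n+1)$. So all the perturbed polytopes lie in the dilation about the centroid by $1+(n+1)/k$, and $Q$ is a $(k+n+1)$-box.

The main result of the paper is the following.

**Theorem 4** *For every $m$ and $\kappa$ there is a constant $C(m,\kappa)$ such that the following holds. Let the real data $A,c$ satisfy (1), let $Q$ be a $\kappa$-box, and let $0<\varepsilon\le1/2$. Then some list of at most*

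$$C(m,\kappa)\,\varepsilon^{1-n}$$

*neighbors is exact at every $b\in Q$ outside a set of volume at most $\varepsilon\operatorname{vol}Q$.*

We prepare the proof with three lemmas. The first uses a bounded number of moves to confine nearly all stuck points to a bounded number of boxes of small volume. For $S>0$, write $[0,S]=\prod_i[0,S_i]$.

**Lemma 5** *There is a constant $C\ge1$, depending only on $m$, with the following property. Let $\Lambda$ be an ordered lattice in $\mathbb R^m$, let $B=[0,S]$, and let $0<\eta\le1/2$. Then there are a list of at most $C$ vectors and at most $C$ boxes $[0,S']\subseteq B$ such that*

*(a) each of these boxes has volume at most $\eta^{-C}\mu_\Lambda(B)$;*

*(b) the set $E$ of stuck points of $B$ outside these boxes satisfies $\mu_\Lambda(E)\le\eta\,\mu_\Lambda(B)$.*

Proof: We use induction on the rank $r$ of $\Lambda$, allowing $C$ to grow with $r\le m$. For $r=0$, take the empty list and the box $B$.

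Let $r\ge1$, and let $V$ be the span of $\Lambda$. Rescale so that $B=[0,1]^m$, and put $\theta=\eta/(8\cdot6^m)$. For $J\subseteq\{1,\dots,m\}$ let

$$E_J=\{s\in B:\ s_i\le\theta\text{ for }i\in J,\quad s_i>\theta\text{ for }i\notin J\}.$$

These sets partition $B$. Call $J$ *regular* if for every $j\in J$ there is $v^j\in V$, with $\|v^j\|\le1/\theta$, whose restriction to $J$ is the $j$th unit vector. The empty set is regular.

We first show that the irregular sets may be discarded. If $J$ is irregular, then $\theta$ times some unit vector lies outside the compact symmetric convex set $\{v_J:v\in V,\ \|v\|\le1\}$. By separation there is a vector $z$, supported on $J$, with

$$\sum_i|z_i|=1,\qquad |zv|\le\theta\|v\|\quad\text{for all }v\in V.$$

Let $e$ be the vector of signs of $z$. Consider the translates $E_J+4k\theta e$ for integers $0\le k\le1/(4\theta)$. Suppose that

$$v=s-s'+4(k-k')\theta e\in\Lambda,\qquad s,s'\in E_J.$$

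Then $\|v\|\le2$, and so $4|k-k'|\theta\le|zv|+|z(s-s')|\le3\theta$. Hence $k=k'$, and the translates have disjoint images modulo $\Lambda$. There are at least $1/(4\theta)$ of them. They lie in $[-1,2]^m$, which is a union of $3^m$ translates of $B$. Therefore $\mu_\Lambda(E_J)\le4\theta\,3^m\mu_\Lambda(B)$, and

$$\sum_{J\text{ irregular}}\mu_\Lambda(E_J)\le\frac\eta2\,\mu_\Lambda(B). \tag{2}$$

Now let $J$ be regular. Let $G$ be the finite set of improving vectors of norm at most $\theta$. A vector $g\in G$ applies at $s\in E_J$ as soon as $g_J\le s_J$. If some $g\in G$ has $g_J\le0$, we list it, and no point of $E_J$ is stuck.

Suppose there is no such vector. For each $j\in J$, consider the vectors of $G$ whose only positive coordinate in $J$ is the $j$th. If there are any, list one with the least $j$th coordinate, and call that coordinate $t_j$. Otherwise put $t_j=\theta$. Thus $0<t_j\le\theta$. Put $t_i=1$ for $i\notin J$. Every stuck point of $E_J$ now lies in the box $B_J=[0,t]$.

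We claim that the body

$$Z=\{v\in V:|v_i|\le t_i\text{ for all }i\}$$

is flat. Let $\gamma$ be the first form defining the order that is nonzero on $V$, scaled by a positive factor so that its maximum on $Z$ is $1$. Then $\gamma(v)<0$ implies $v\prec0$. The vectors $u^j=t_jv^j$, $j\in J$, belong to $Z$. Choose $v\in Z$ with $\gamma(v)=-1$, and write

$$v=\sum_{j\in J}\frac{v_j}{t_j}\,u^j+w.$$

Here $w_J=0$ and $w\in(m+1)Z$. One of the at most $m+1$ terms on the right, say $u$, has $\gamma(u)\le-1/(m+1)$. It lies in $(m+1)Z$, has at most one nonzero coordinate in $J$, and satisfies $u_J\le t_J$.

Put $d=\sum_{j\in J}u^j$, so that $d\in mZ$ and $d_J=t_J$. Put $\beta=1/(2(m+1)^2)$. Every point $p$ of $u-\beta d+\beta Z$ satisfies

$$\gamma(p)\le-\frac1{m+1}+\beta(m+1)<0,\qquad \|p\|\le m+2,\qquad p_J\le u_J.$$

A lattice point in

$$K=\frac{\theta}{m+2}\,(u-\beta d+\beta Z)$$

would therefore belong to $G$. It would have either no positive coordinate in $J$, or a single one, say the $j$th, smaller than $t_j$. Both possibilities contradict our choices. So $K$ contains no lattice point.

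By Theorem 3, there is a nonzero form $\xi$, integer on $\Lambda$, that varies by at most $\omega(r)(m+2)/(\theta\beta)$ on $Z$. This is the flatness we claimed. The form takes at most $N=O(1/\eta)$ integer values on $Z$. Let $\Lambda'=\Lambda\cap\ker\xi$, which has rank $r-1$. Since $(B_J-B_J)\cap\Lambda\subseteq Z$, Proposition 2 gives

$$\mu_{\Lambda'}(B_J)\le N\mu_\Lambda(B). \tag{3}$$

Apply the induction hypothesis to $\Lambda'$ and $B_J$, with $\eta'=\eta/(2^{m+1}N)$. Add the resulting vectors and boxes to ours. Since $1/\eta'=O(\eta^{-2})$ and $\eta\le1/2$, inequality (3) bounds the volume of each box by $\eta^{-O(1)}\mu_\Lambda(B)$. The stuck points of $E_J$ outside these boxes have $\mu_{\Lambda'}$-measure, and hence $\mu_\Lambda$-measure, at most $2^{-m-1}\eta\,\mu_\Lambda(B)$.

There are at most $2^m$ regular sets $J$. Summing over them and adding (2) gives (b). The numbers of vectors and boxes are bounded in terms of $m$ alone. □

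The second lemma provides approximate moves for slacks whose coordinates are not too unequal. For $S>0$ and $0<\tau\le1/2$, define the cone

$$\Gamma(S,\tau)=\{s\ge0:\ s_i/S_i\ge\tau\,s_j/S_j\text{ for all }i,j\}.$$

**Lemma 6** *Let $\Lambda$ be an ordered lattice of rank $n$, and let $0<\delta\le1$. There is a list of $O\big((\delta^{-1}\log(1/\tau))^{n-1}\big)$ vectors such that every stuck point $s\in\Gamma(S,\tau)$ has $s/(1+\delta)\in X$.*

Proof: Rescale so that all $S_i=1$. Let $p$ be the least integer with $(1+\delta)^{-p}\le\tau$. Divide the span of $\Lambda$ into cells by the signs of the forms

$$v_i\qquad\text{and}\qquad v_i-(1+\delta)^{-k}v_j\qquad(1\le i,j\le m,\quad 0\le k\le p).$$

From each cell containing an improving lattice vector, list one that minimizes $\|h^+\|$. The minimum exists by the finiteness requirement. The list has the stated size.

Let $s\in\Gamma(S,\tau)$, and suppose that $g$ applies at $s/(1+\delta)$. We show that the listed vector $h$ in the cell of $g$ applies at $s$. The two vectors have the same signs, so only the coordinates with $g_i>0$ need attention. If there are any, let $g_j$ be the largest. Then $h_j$ is a largest coordinate of $h$, and $h_j\le g_j\le s_j$.

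If $g_i\le(1+\delta)^{-p}g_j$, then $h_i\le\tau h_j\le\tau s_j\le s_i$. Otherwise $h_i/h_j\le(1+\delta)g_i/g_j$, and so $h_i\le(1+\delta)g_i\le s_i$. □

The third lemma combines these constructions, using less precision in directions that occur less often.

**Lemma 7** *Let $\Lambda$ be an ordered lattice of rank $n\ge2$, let $B=[0,S]$, and let $0<\varepsilon\le1/2$. There is a list of $O(\varepsilon^{1-n})$ vectors for which the set $F$ of stuck points in $B\setminus X$ satisfies $\mu_\Lambda(F)\le\varepsilon\,\mu_\Lambda(B)$.*

Proof: Write $\mu=\mu_\Lambda$, and let $p$ be the least integer with $2^{-p}\le\varepsilon$. For $k=1,\dots,p$, apply Lemma 5 with $\eta=2^{-k}$, obtaining a list $L_k$ and boxes $[0,S']$. Put $\tau_k=2^{-k(C+1)}/(mC)$, and let $\Gamma_k$ be the union of the corresponding cones $\Gamma(S',\tau_k)$.

A point of $[0,S']$ outside $\Gamma(S',\tau_k)$ has $s_i<\tau_kS'_i$ for some $i$. Over all the boxes, such points have volume at most $Cm\tau_k2^{kC}\mu(B)=2^{-k}\mu(B)$. Therefore

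$$\mu\{s\in B\setminus\Gamma_k:\ s\text{ is stuck for }L_k\}\le2^{1-k}\mu(B). \tag{4}$$

Let $L$ consist of $L_p$ and, for every $k$, the lists that Lemma 6 gives for the cones of $\Gamma_k$ with

$$\delta_k=2^{k/2-p}.$$

Since $\log(1/\tau_k)=O(k)$ and $n\ge2$,

$$|L|=O\Big(2^{p(n-1)}\sum_{k\ge1}(k\,2^{-k/2})^{n-1}\Big)=O(\varepsilon^{1-n}).$$

To estimate $F$, put

$$U_k=\Gamma_k\setminus(\Gamma_1\cup\dots\cup\Gamma_{k-1}),\qquad X_k=X\cap B\cap U_k.$$

Points of $X$ are stuck for every list. Proposition 2(b), together with (4) at $k-1$ when $k\ge2$, gives $\operatorname{vol}X_k\le2^{2-k}\mu(B)$.

The set $U_k$ is invariant under positive scaling. By Lemma 6, the set of points of $B\cap U_k$ stuck for $L$ lies in $(1+\delta_k)X_k$. This set is the disjoint union of $X_k$ and $F\cap U_k$. Hence

$$\operatorname{vol}(F\cap U_k)\le\big((1+\delta_k)^m-1\big)\operatorname{vol}X_k\le2^m\delta_k\operatorname{vol}X_k\le2^{m+2-p-k/2}\mu(B).$$

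The rest of $F$ lies outside $\Gamma_p$, and has measure at most $2^{1-p}\mu(B)$ by (4). Summing, $\mu(F)=O(\varepsilon)\mu(B)$. Dividing $\varepsilon$ by a suitable constant at the outset completes the proof. □

Proof of Theorem 4: Apply Lemma 7 to $\Lambda=A\mathbb Z^n$ and $B=[0,\kappa\sigma]$, with $\varepsilon/(2\kappa)^m$ in place of $\varepsilon$. Regard the result as a list in $\mathbb Z^n$. If it is not exact at $b\in Q$, then some feasible point has its slack in $F$, and so $b\in F+\Lambda$. The box $B$ is a union of $\kappa^m$ translates of $Q$, so $\mu_\Lambda(F)\le2^{-m}\varepsilon\,\mu_\Lambda(Q)$.

Let $N$ be the largest number of points of $Q$ congruent to one another modulo $\Lambda$. Write such a set of points as $y+v^1,\dots,y+v^N$, with $v^k\in\Lambda$. For every $s\in Q$, the $N$ points $s+v^k$ lie in the box $Q+Q-y$. Thus $N\mu_\Lambda(Q)\le2^m\operatorname{vol}Q$, and

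$$\operatorname{vol}\big(Q\cap(F+\Lambda)\big)\le N\mu_\Lambda(F)\le\varepsilon\operatorname{vol}Q.$$

Proposition 1 turns the list into a list of neighbors. □

For integer matrices we can dispense with the box. The *upper density* of a Borel set $E\subseteq\mathbb R^m$ is

$$\limsup_{R\to\infty}\ (2R)^{-m}\operatorname{vol}\big(E\cap[-R,R]^m\big).$$

When $A$ is integer, exactness at $b$ depends only on $\lfloor b\rfloor$, so one may equally count integer right-hand sides.

**Theorem 8** *Let $A$ be integer, let $A,c$ satisfy (1), and let $0<\varepsilon\le1/2$. There is a list of at most $C(m)\,\varepsilon^{1-n}$ neighbors that is exact outside a set of right-hand sides of upper density at most $\varepsilon$. The constant depends only on $m$.*

Proof: We reduce to Gomory's group problems. Call $J$ a *basis* if it indexes $n$ independent rows, forming a matrix $A_J$. Put $\Lambda_J=A_J\mathbb Z^n$, with the order carried over from $\mathbb R^n$, and $d_J=|\det A_J|$. This lattice contains $d_J\mathbb Z^J$, so the box $B_J=[0,d_J]^J$ has $\mu_{\Lambda_J}(B_J)=d_J$.

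Apply Lemma 7 in $\mathbb R^J$ to $\Lambda_J$ and $B_J$, with $\varepsilon/\binom mn$. This gives a list and an exceptional set $F_J$. For each unit vector $e^j$, add to the list whichever of $\pm d_Je^j$ is improving. Every stuck point then lies in $B_J$. Pull all these lists back to $\mathbb Z^n$, let $L$ be their union, and choose $H>\max_{h\in L}\|Ah\|$.

Suppose that $x$ is a local optimum for $b$, but not the optimum. Let $s=b-Ax$ and $I=\{i:s_i<H\}$. Only the constraints in $I$ can block a listed move.

The rows in $I$ have rank $n$. Otherwise, extend a maximal independent subset of them to a basis $J$, and let $j$ be one of the added indices. The listed vector with $A_Jh=\pm d_Je^j$ has $a^ih=0$ for all $i\in I$, so $x+h$ would be feasible.

If $|I|>n$, fix a nonzero vector $z$, depending only on $I$ and supported on it, with $zA=0$. Then $|zb|=|zs|\le H\sum_i|z_i|$. These right-hand sides lie in finitely many slabs, which have density zero.

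In the remaining case $I$ is a basis. Then $s_I$ is stuck for the list belonging to $I$. Some vector of $\Lambda_I$ applies at $s_I$, because $x$ is not the optimum. Thus $s_I\in F_I$ and $b_I\in F_I+\Lambda_I$. This periodic condition has density $\mu_{\Lambda_I}(F_I)/d_I\le\varepsilon/\binom mn$. Sum over the bases and apply Proposition 1. □

## 4 All right-hand sides

The list of Theorem 4 depends on the box, and we have said nothing about its behavior at exceptional right-hand sides. Both limitations can be removed if the size of the list may grow polynomially with the size of $A$.

In this section $A$ and $c$ are integer, and the entries of $A$ are at most $2^\phi$ in absolute value, with $\phi\ge1$. An integer vector $g\ne0$ is a *Graver vector* if no integer $z$ other than $0$ and $g$ has $a^iz$ between $0$ and $a^ig$, inclusive, for all $i$ [Graver 1975]. We need the following known facts.

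**Theorem 9** *Every Graver vector satisfies $\|Ag\|\le\Delta:=n\cdot n!\,2^{n\phi}$. Every nonzero integer vector $u$ is a sum of at most $2n-1$ terms $t_jg^j$, where the $t_j$ are positive integers, the $g^j$ are Graver vectors, and each $a^ig^j$ is zero or has the sign of $a^iu$.*

The first statement follows from Carathéodory's theorem and Cramer's rule. The second is the theorem of Cook, Fonlupt and Schrijver [1986], applied to the pointed cone given by the signs of $Au$. In particular, if $u$ is improving, then some improving Graver vector has $(Ag)^+\le(Au)^+$.

**Theorem 10** *Fix $n$. Let the integer data $A,c$ satisfy (1), and let $1/\delta$ be a positive integer. In time polynomial in $1/\delta$ and the size of the data, one can compute a list $L$ of $O\big((m^2\phi/\delta)^{n-1}\big)$ vectors with the following properties.*

*(a) For every $b$, no two local optima are congruent modulo $2$. Hence there are at most $2^n$ of them.*

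*(b) For $b$ uniform in any $\kappa$-box, the expected number of local optima other than the optimum is at most $e^{m(\kappa+1)\delta}-1$.*

*(c) From a feasible point, move repeatedly to the best feasible $x+th$ with $h\in L$ and $t$ a positive integer. This reaches a local optimum in $O(2^nn^2\log D)$ steps. Here $D\ge2$ bounds $|c(x-y)|$ and $\|x-y\|$ for feasible points $x,y$ no worse than the starting point.*

By Proposition 1, there is also a list of neighbors, no longer than $L$, satisfying (a) and (b). We first construct $L$.

**Lemma 11** *There is a list, within the size and time bounds of Theorem 10, that contains for each improving Graver vector $g$ a vector $h$ with*

$$h\preceq g,\qquad Ah\le(1+\delta)(Ag)^+. \tag{5}$$

Proof: Let $\rho=1+\delta/3$, so that $\rho^2\le1+\delta$. Let $p$ be least with $\rho^p\ge\Delta$. Divide $\mathbb R^n$ into cells by the signs of the forms $a^ix$ and $a^ix\pm\rho^ka^jx$, $0\le k\le p$. There are $O(m^2\phi/\delta)$ forms.

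Call a cell other than $\{0\}$ *narrow* if $|a^ix|\le\rho^p|a^jx|$ on it for all rows $i,j$ that do not vanish on it. Every Graver vector lies in a narrow cell. If $x,y$ lie in one narrow cell, then the ratios $a^ix/a^iy$ for the nonvanishing rows are positive and within a factor $\rho$ of one another.

In each narrow cell choose a nonvanishing row $i$, and an integer point $z$ minimizing $|a^iz|$. Let $h$ be the $\prec$-least integer point of the cell with $|a^ih|\le\rho|a^iz|$. There are finitely many candidates, since the cell is narrow. List $h$ if it is improving. For fixed $n$, the cells can be enumerated in polynomial time, and $z$ and $h$ can be found by the algorithm of Lenstra [1983].

Let $g$ be an improving Graver vector in the cell. If $|a^ig|>\rho|a^iz|$, then all the ratios $a^jg/a^jz$ exceed $1$, contrary to the definition of a Graver vector. So $g$ was a candidate, and $h\preceq g$. Moreover $|a^ih|\le\rho|a^ig|$, so every ratio $a^jh/a^jg$ is at most $\rho^2$. This gives (5). □

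Proof of Theorem 10: Part (a) is a parity argument of the kind used by Doignon [1973]. Suppose that $x$ and $x+2u$ are feasible, with $u$ improving. Theorem 9 and (5) give $h\in L$ with $Ah\le2(Au)^+\le b-Ax$. So $x$ is not a local optimum.

For (b), let $Q_x$ be the set of $b$ in the box $Q$ for which $x$ is a local optimum. Define

$$T_x(b)=Ax+\frac{b-Ax}{1+\delta}.$$

For $b\in Q_x$, the point $x$ is the optimum for the right-hand side $T_x(b)$. Otherwise an improving Graver vector would be a feasible move there, and (5) would give a listed move feasible for $b$.

The sets $T_x(Q_x)$ are therefore disjoint, and consist of right-hand sides that have feasible points. They lie in the box obtained by extending side $i$ of $Q$ downward by $\delta\kappa\sigma_i$. If $\pi$ is the fraction of $Q$ that has feasible points, then

$$\sum_x\frac{\operatorname{vol}Q_x}{\operatorname{vol}Q}\le(1+\delta)^m\big(\pi+(1+\delta\kappa)^m-1\big).$$

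The left side is the expected number of local optima. Subtracting $\pi\le1$ for the true optima leaves at most $(1+\delta)^m(1+\delta\kappa)^m-1$, which proves (b).

For (c) we adapt the usual analysis of greedy Graver augmentation (see De Loera, Hemmecke and Lee [2015]) to one parity class at a time. Let $x$ be the current point, let $y$ be the best feasible point in its class, and suppose $x\ne y$. Decompose $(y-x)/2$ by Theorem 9. Its least term $tg$ satisfies $tg\preceq(y-x)/(4n)$. The vector $h$ given by (5) has

$$A(th)\le2t(Ag)^+\le\big(A(y-x)\big)^+\le b-Ax.$$

So the next point is at least as good as $x+(y-x)/(4n)$. Every later point $x'$ in the same class satisfies

$$0\preceq x'-y\preceq\Big(1-\frac1{4n}\Big)(x-y).$$

After $\lceil4n\ln D\rceil$ returns to this class, the first nonzero entry of the integer vector $(c(x-y),\,x-y)$ has become zero, and the entries before it have stayed zero. There are $n+1$ entries and $2^n$ classes, which gives the bound. □

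## 5 Lower bounds

The following examples apply to arbitrary lists, whether or not their members are neighbors.

**Theorem 12** *Let $n\ge2$.*

*(a) For $0<\varepsilon\le1/(4n)$ there are integer data with $m=2n+1$, and a $4n$-box, such that every list exact on all but a fraction $\varepsilon$ of the box has at least $\frac12(4n\varepsilon)^{1-n}$ members.*

*(b) For each positive integer $k$ there is $\alpha=\alpha(n,k)>0$ such that, for all large $\phi$, some integer matrix with $m=2n$ and entries bounded by $2^\phi$ has the following property. Every list with fewer than $\alpha\phi^{n-1}$ members has more than $k$ local optima throughout some $4$-box.*

*(c) For each positive integer $\phi$, some integer matrix with $m=2^n+2n-2$ and entries bounded by $2^\phi$ has the following property. Every list with fewer than $2^{\phi-n+1}$ members has $2^{n-1}$ local optima for some $b$.*

*All the examples satisfy (1). In (b) and (c) the objective is arbitrary.*

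Proof: (a) Let $d=n-1$, and take an integer $M\ge1/(4n\varepsilon)$. With variables $(y,z)\in\mathbb Z^d\times\mathbb Z$, minimize $-z$ subject to

$$0\le z\le1,\qquad -y_i\le p_i,\qquad -y_i+5Mz\le2M+q_i,\qquad \sum_iy_i\le r.$$

Choose $p_i,q_i$ from $\{0,\dots,M-1\}$ and $r$ from $\{2dM,\dots,(3d+1)M-1\}$, uniformly and independently. This is the distribution of $\lfloor b\rfloor$ for $b$ uniform in a box with sides $1$, $M$ and $nM$. The two constraints on $z$ alone have slack at most $2$, and the others have slack at most $4nM$. So it is a $4n$-box.

The best feasible point with $z=0$ is $x=(-p,0)$. Put $e=r-\sum_i(3M-q_i)$. Given $p$ and $q$, each value $e=0,\dots,M-1$ has probability $1/(nM)$. When $e\ge0$ there are feasible points with $z=1$, so $x$ is not the optimum. Every improving feasible move from $x$ then has coordinates

$$h_i=3M-q_i+p_i+u_i,\qquad 0\le u_i\le e\qquad(i=1,\dots,d).$$

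Let $\ell=\lfloor4n\varepsilon M\rfloor$, so that $2n\varepsilon M\le\ell\le M$. The event $0\le e<\ell$ has probability at least $2\varepsilon$. Given $q$ and $r$ in this event, $p$ is still uniform, so a fixed vector has the displayed form with probability at most $(\ell/M)^d\le(4n\varepsilon)^d$. A list with fewer than $\frac12(4n\varepsilon)^{-d}$ members therefore fails with probability greater than $\varepsilon$.

(b) We use a totally real number field, as Bárány, Howe and Lovász [1992] do for vertices of integer hulls. Let $\zeta$ be a totally real algebraic integer of degree $n$. Let $\ell_1(x),\dots,\ell_n(x)$ be the conjugates of the form $x_1+x_2\zeta+\dots+x_n\zeta^{n-1}$. These forms are independent, and $\prod_i|\ell_i(x)|\ge1$ for nonzero integer $x$.

Choose an integer $\lambda$ with $\sum_i|x_i|\le\lambda\max_j|\ell_j(x)|$ for all real $x$. For a positive integer $T$ put $M=\lambda4^T$, and obtain $a^i$ by rounding the coefficients of $M\ell_i$ to nearest integers. Then

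$$\Big|\frac{a^ix}{M}-\ell_i(x)\Big|\le\frac{4^{-T}}2\max_j|\ell_j(x)|. \tag{6}$$

Our matrix has rows $\pm a^i$. We can take $T=\phi/2-O(1)$.

For each integer vector $u$ with $\sum_iu_i=0$ and $\|u\|\le T$, let

$$Y_u=\{x:|\ell_i(x)|\le2^{u_i}\text{ for all }i\}.$$

There are at least $(T/n)^{n-1}$ of these bodies, all of the same volume. By Minkowski's theorem there is $R=R(n,k)\ge1$ such that each $(R/k)Y_u$ contains a nonzero integer point. So $RY_u$ contains more than $k$ integer points.

Let $Q_u$ be the box in which the right-hand sides of $a^i$ and $-a^i$ range over $[2RM2^{u_i},4RM2^{u_i}]$. This is a $4$-box. For $b\in Q_u$, inequality (6) shows that the polytope $Ax\le b$ contains $RY_u$. On this polytope, (6) gives first $\max_j|\ell_j(x)|\le8R2^T$, and then $x\in8RY_u$. If the list misses $16RY_u$, every feasible point is therefore a local optimum throughout $Q_u$.

If a nonzero integer vector $h$ lies in $16RY_u$, then $u_i\ge\log_2(|\ell_i(h)|/16R)$ for all $i$. These lower bounds sum to at least $-n\log_2(16R)$, while the $u_i$ sum to zero. Thus $h$ confines each $u_i$ to an interval of length $n\log_2(16R)$. Each listed vector serves a number of boxes bounded in terms of $n$ and $k$, which proves (b).

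(c) Put $M=2^\phi$ and use variables $(y,z)\in\mathbb Z^{n-1}\times\mathbb Z$. For each $v\in\{0,1\}^{n-1}$ choose $z_v\in\{1,\dots,M\}$. Impose $0\le y_i\le1$ and, for every $v$,

$$|z-z_v|\le M\Big(\sum_{i:\,v_i=0}y_i+\sum_{i:\,v_i=1}(1-y_i)\Big).$$

The numbers $z_v$ affect only the right-hand side. The feasible points are exactly the $2^{n-1}$ points $(v,z_v)$.

Choose the $z_v$ uniformly and independently. A given nonzero vector leads from $(v,z_v)$ to another feasible point with probability at most $1/M$. If $2^{n-1}|L|<M$, then for some choice no listed move is feasible anywhere, and all $2^{n-1}$ points are local optima. □

## 6 Conclusion

For fixed $m$ and $n$, and under assumption (1), the number of neighbors required depends on what the optimality test is asked to do. To be exact at every right-hand side, it may need exponentially many. To leave at most $2^n$ local optima at every right-hand side, for integer data, it needs $O(\phi^{n-1})$. To be exact on all but a fraction $\varepsilon$ of a given $\kappa$-box, with $\kappa$ fixed, it needs $O(\varepsilon^{1-n})$, whatever the matrix. The last two orders are attained with $2n$ and $2n+1$ constraints respectively.

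We have not determined the best exponent in the density setting of Theorem 8. Nor have we found the exact number of local optima, between $2^{n-1}$ and $2^n$, that lists of polynomial size can guarantee.

## 7 References

I. Bárány, R. Howe, L. Lovász (1992): On integer points in polyhedra: a lower bound. *Combinatorica* 12, 135–142.

A. Barvinok, K. Woods (2003): Short rational generating functions for lattice point problems. *Journal of the American Mathematical Society* 16, 957–979.

R. Beier, B. Vöcking (2006): Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35, 855–881.

W. Cook, J. Fonlupt, A. Schrijver (1986): An integer analogue of Carathéodory's theorem. *Journal of Combinatorial Theory, Series B* 40, 63–70.

W. Cook, M. Hartmann, R. Kannan, C. McDiarmid (1992): On integer points in polyhedra. *Combinatorica* 12, 27–37.

J. A. De Loera, R. Hemmecke, J. Lee (2015): On augmentation algorithms for linear and integer-linear programming: from Edmonds–Karp to Bland and beyond. *SIAM Journal on Optimization* 25, 2494–2511.

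J.-P. Doignon (1973): Convexity in cristallographical lattices. *Journal of Geometry* 3, 71–85.

F. Eisenbrand, G. Shmonin (2008): Parametric integer programming in fixed dimension. *Mathematics of Operations Research* 33, 839–850.

R. E. Gomory (1965): On the relation between integer and noninteger solutions to linear programs. *Proceedings of the National Academy of Sciences* 53, 260–265.

J. E. Graver (1975): On the foundations of linear and integer linear programming I. *Mathematical Programming* 9, 207–226.

A. C. Hayes, D. G. Larman (1983): The vertices of the knapsack polytope. *Discrete Applied Mathematics* 6, 135–138.

R. Kannan (1990): Test sets for integer programs, ∀∃ sentences. In *Polyhedral Combinatorics*, DIMACS Series 1, 39–47.

R. Kannan, L. Lovász (1988): Covering minima and lattice-point-free convex bodies. *Annals of Mathematics* 128, 577–602.

R. Kannan, L. Lovász, H. E. Scarf (1990): The shapes of polyhedra. *Mathematics of Operations Research* 15, 364–380.

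H. W. Lenstra, Jr. (1983): Integer programming with a fixed number of variables. *Mathematics of Operations Research* 8, 538–548.

L. Lovász (1989): Geometry of numbers and integer programming. In M. Iri, K. Tanabe (eds.), *Mathematical Programming: Recent Developments and Applications*, Kluwer.

T. Oertel, J. Paat, R. Weismantel (2020): The distributions of functions related to parametric integer optimization. *SIAM Journal on Applied Algebra and Geometry* 4, 422–440.

H. E. Scarf (1981): Production sets with indivisibilities, Parts I and II. *Econometrica* 49, 1–32 and 395–423.

D. F. Shallcross (1992): Neighbors of the origin for four by three matrices. *Mathematics of Operations Research* 17, 608–614. Also Cowles Foundation Discussion Paper 916 (1989).
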